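\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\Pb}{{\bf P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf BURKHOLDER TYPE INEQUALITIES FOR POLYNOMIAL MARTINGALES:\\[2mm]
CRITERIA ON THE COEFFICIENTS}

\vspace{5mm}
{\bf Abstract.}
\end{center}

We ask when the moments of a polynomial martingale of degree $d$ are controlled, uniformly in the number of terms, by the $\ell_r$ norms of its $d$ sequences of martingale differences, $1<r\le2$. For $r\le(d-1)/(d-2)$, this holds for all bounded predictable coefficients on a given index set if and only if the sections of the set contain no arbitrarily large complete bipartite graphs. For $r<(d-1)/(d-2)$, it holds for a given array of zeros and ones if and only if its sections have bounded time-ordered Littlestone dimension. Both ranges of $r$ are exact.

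For square functions ($r=2$) and arrays of zeros and ones we also prove an upper estimate in every degree. It is two-sided when $d=2$.

\section{Introduction. Notation. The problem. Summary of results.}

Let $(\Omega,F,\Pb)$ carry a filtration $F(0)\subset F(1)\subset\ldots$, let $d\ge2$, and for each $m=1,\ldots,d$ let $\xi(i,m)$, $i\ge1$, be real martingale differences for this filtration. Write $I(s,n)$ for the set of tuples $x=(i_1,\ldots,i_s)$ with $1\le i_1<\ldots<i_s\le n$, and $I(s)=\bigcup_nI(s,n)$. Put
$$
\xi(x)=\prod_{m=1}^s\xi(i_m,m),\qquad Q_n=\sum_{x\in I(d,n)}b(x)\,\xi(x).\eqno(1.1)
$$
The coefficients are bounded and {\it predictable}, by which we mean that $b(i_1,\ldots,i_d)$ is $F(i_1-1)$-measurable. We extend $b$ by zero outside $I(d)$.

Throughout we fix exponents
$$
1<r\le2,\qquad 1<p_1,\ldots,p_d<\infty,\qquad \frac1p=\sum_{m=1}^d\frac1{p_m}\le1,
$$
and set
$$
S_m=\Big(\sum_i|\xi(i,m)|^r\Big)^{1/r},\qquad \theta=1-\frac1r,\qquad r(d)=\frac{d-1}{d-2},\qquad r(2)=\infty.
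$$

{\bf Our aim is to decide for which coefficients the inequality}
$$
\|Q_n\|_p\le M\prod_{m=1}^d\|S_m\|_{p_m}\eqno(1.2)
$$
{\bf holds with one constant $M$ for all $n$, all filtrations and all martingale differences.}

For a non-random array, $M_r(b)$ is the least such constant. For a set $D\subset I(d)$, $M_r[D]$ is the least constant that serves all predictable arrays with $|b|\le1_D$.

\medskip
In degree one every bounded predictable sequence is admissible, by Burkholder's theorem on martingale transforms \cite{Bu}. For $d=2$ and $b\equiv1$, (1.2) is the inequality for martingale paraproducts \cite{BB,KZ}. But boundedness of the coefficients is no longer enough. Perkins \cite{Pe} found a failure of this kind for double stochastic integrals. Grafakos and Kalton \cite{GK} found one for the maximal operator behind the case $d=2$, and gave sufficient conditions in terms of the variation or the decay of the coefficients.

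Our starting point is the paper of Ostrovsky and Sirota \cite{OS}. For non-random coefficients it gives
$$
\|Q_n\|_p\le\gamma(d)\,(p/\ln p)^d\,\Big(\sum_xb(x)^2\Big)^{1/2}\prod_{m=1}^d\sup_i\|\xi(i,m)\|_{dp},\qquad p\ge4,
$$
and it ends by asking for an extension to predictable coefficients. We take up that question in Burkholder's form (1.2), where no square summability of $b$ is available. The answers involve two combinatorial quantities.

\medskip
{\it Sections.} Fix $1\le s\le d-1$ and a tuple $x$ of length $s-1$, the {\it prefix}. The matrix $b(x,i,y)$ with rows $i\in\mathbb N$ and columns $y\in\mathbb N^{d-s}$ is a {\it section} of $b$. Let $K(D)$ be the supremum of the integers $K\ge0$ such that some section of $1_D$ contains a $K\times2^K$ submatrix of ones.

{\it Dimension.} Consider a matrix of zeros and ones in which each row has a {\it time}. An {\it ordered tree} is a complete binary tree with rows at the inner nodes and columns at the leaves, such that
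\begin{itemize}
\item the times do not decrease along any branch;
\item the row at a node equals $1$ on all leaves of its right subtree and $0$ on all leaves of its left subtree.
\end{itemize}
The rows on a branch are then distinct, and so are the columns at the leaves. The {\it dimension} of the matrix is the supremum of the depths of its ordered trees. Without the condition on times this is the Littlestone dimension \cite{Li}. In a section, row $i$ has time $i$. For an array of zeros and ones, $L(b)$ is the supremum of the dimensions of its sections.

\medskip
{\it We prove the following criteria in every degree:}
$$
M_r[D]<\infty\iff K(D)<\infty,\qquad\mbox{if }r\le r(d);\eqno(1.3a)
$$
$$
M_r(b)<\infty\iff L(b)<\infty,\qquad\mbox{if }r<r(d)\mbox{ and }b\in\{0,1\}.\eqno(1.3b)
$$
{\it Each of them is false for every other $r\in(1,2]$.} These are Theorems 2.1, 3.1 and 5.1. Square functions are thus covered by (1.3a) for $d\le3$ and by (1.3b) for $d=2$. Theorem 4.1 adds a sufficient condition for $r=2$ in all degrees.

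\medskip
The closest earlier results concern suprema of linear forms. Pisier \cite{Pi} characterized Vapnik--Chervonenkis classes by a type 2 inequality for independent signs. Uniform laws of large numbers for martingales were tied to tree dimensions in \cite{RST}. Alon et al.\ \cite{Al} proved the bound $C\sqrt{Ln}$ for a Rademacher sum of $n$ terms over a class of Littlestone dimension $L$ at adaptively chosen points, and \cite{BDR} extended it to real-valued classes. Maxima of finitely many martingale transforms are also studied in \cite{KKN}. The case $d=2$ of Theorem 4.1 is a weighted and time-ordered version of the theorem of \cite{Al}, and we use their method there. We know of no earlier criterion in degree $d\ge3$.

\section{Main result: predictable coefficients with a given support.}

{\bf Theorem 2.1.} {\it Let $d\ge2$, $1<r\le2$ and $r\le r(d)$. Then for every $D\subset I(d)$
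$$
M_r[D]\ge K(D)^\theta.
$$
If $K(D)<\infty$, then $M_r[D]$ is bounded by a constant depending only on $K(D)$, $d$ and the exponents.}

\medskip
We first make a reduction that serves all upper estimates in the paper. Fix $n$. For $y\in\{1,\ldots,n\}^{d-s}$ put $Y_s(y)=\sum_{x\in I(s,n)}b(x,y)\xi(x)$. Then $Y_0=b$, $Y_d=Q_n$, and
$$
Y_s(y)=\sum_{j\le n}Y_{s-1}(j,y)\,\xi(j,s),\eqno(2.1)
$$
where $Y_{s-1}(j,y)$ is $F(j-1)$-measurable.

We speak of a {\it sign model} if $\xi(i,m)=v(i,m)\eps_i$, where $v(i,m)$ is $F(i-1)$-measurable and $\eps_i$ is an $F(i)$-measurable symmetric sign independent of $F(i-1)$. The model is {\it normalized} if $\sum_i|v(i,m)|^r\le1$ for every $m$. In that case also $\sum_iv(i,m)^2\le1$.

Burkholder's inequality will mean $\|\sum\eta_i\|_q\le C_q\|(\sum\eta_i^2)^{1/2}\|_q$ for martingale differences $\eta_i$ and $1<q<\infty$.

\step{Lemma 2.1.} {\it Let $b$ be one non-random array, or let it range over all predictable arrays with $|b|\le1_D$. Suppose that
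$$
\big\|\max_k|Y_{d-1}(k)|\big\|_{2p_1}\le A
$$
for every $n$ and every normalized sign model. Then (1.2) holds with $M=CA$, where $C$ depends only on $d$ and the exponents.}

\step{Proof. 1. Symmetrization.} Let $\xi_i=(\xi(i,m))_{m\le d}$. Take a decoupled tangent sequence $\xi_i'$ \cite{PG}: given $F(n)$, the $\xi_i'$ are independent, and $\xi_i'$ has the conditional law of $\xi_i$ given $F(i-1)$. The indices in a monomial are distinct, so
$$
Q_n(\xi)=\E[Q_n(\xi-\xi')\mid F(n)],\qquad \|Q_n(\xi)\|_p\le\|Q_n(\xi-\xi')\|_p.
$$
Nonnegative tangent sequences satisfy $\E(\sum\zeta_i')^q\le C_q\E(\sum\zeta_i)^q$ for $0<q<\infty$ \cite{Hi}. Hence $\|S_m(\xi-\xi')\|_{p_m}\le C\|S_m(\xi)\|_{p_m}$.

Take fresh independent signs $\eps_i$ and put $v_i=\eps_i(\xi_i-\xi_i')$. By conditional symmetry, $\eps_i$ is independent of the $\sigma$-field generated by $F(i-1)$, the earlier $\xi_j'$ and $\eps_j$, and $v_i$. With these $\sigma$-fields, $\xi-\xi'$ is a sign model. So we may assume that $\xi$ is one, and that $\|S_m\|_{p_m}=1$.

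\step{2. Normalization.} Let $q=2p_1$. In a normalized model $\|Q_n\|_q\le CA$, by (2.1) and Burkholder's inequality. In general put
$$
T_i=\sum_{m}\Big(\sum_{j\le i}|v(j,m)|^r\Big)^{p_m/r}.
$$
This sequence is predictable and $\E T_n\le d$.

For integers $h\le g$ let $Q^{h,g}$ be the polynomial in which $v(i,1)$ is kept only when $2^{h-1}<T_i\le2^h$, and the other $v(i,m)$ only when $T_i\le2^g$. Condition on the value of the first $i$ with $T_i>2^{h-1}$. Earlier indices do not enter $Q^{h,g}$, and from this $i$ on we again have a sign model. Therefore
$$
\E|Q^{h,g}|^q\le\big(CA\,2^{g/p-(g-h)/p_1}\big)^q\,\Pb(T_n>2^{h-1}).
$$
Let $\Omega_g=\{2^{g-1}<T_n\le2^g\}$ and $X_u=\sum_g1_{\Omega_g}Q^{g-u,g}$, so that $Q_n=\sum_{u\ge0}X_u$. H\"older's inequality, first for expectations and then for sums, gives
\begin{align*}
\E|X_u|^p&\le(CA)^p2^{-up/p_1}\sum_g2^g\,\Pb(T_n>2^{g-u-1})^{p/q}\,\Pb(\Omega_g)^{1-p/q}\\
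&\le4d\,(CA)^p\,2^{-up/p_1+up/q}.
\end{align*}
Thus $\|X_u\|_p\le CA2^{-u/q}$, and we sum over $u$. \hfill$\Box$

\step{Proof of Theorem 2.1.}

\step{0. The lower estimate.} Suppose a section of order $s$ with prefix $(i_1,\ldots,i_{s-1})$ contains a $K\times2^K$ submatrix of ones. Let the columns of $b$ on this submatrix run through all sign vectors, and let $b=0$ elsewhere.

For $m<s$ let $\xi(\cdot,m)$ consist of the single sign $\eps_{i_m}$. Let $\xi(i,s)=\eps_i$ on the $K$ rows and $0$ elsewhere. Exactly one column $y$ reproduces these $K$ signs, and it begins after the last row. For $m>s$ let $\xi(\cdot,m)$ consist of the single sign at the corresponding entry of $y$. Then $|Q_n|=K$ for large $n$, while $\prod S_m=K^{1/r}$.

\medskip
From now on we work in a normalized sign model and put $t=K(D)+1$. Constants may depend on $t$, $d$ and the exponents. The hypotheses say that $(d-1)\theta\le1$ and that
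$$
\mbox{any $t$ rows of a section of $1_D$ have fewer than $2^t$ common columns of ones.}\eqno(2.2)
$$

\step{1. Thin sets.} For $x=(i_1,\ldots,i_s)$ put $a(x)=\prod_m|v(i_m,m)|$ and $\mu(x)=a(x)^r$. The empty tuple has $a=1$. Let $\mu_l(x)$ be the product $\mu(x)$ with its $l$-th factor omitted.

Call a set $H$ of $s$-tuples {\it thin} if no two of its elements differ in exactly one position. Then $\sum_{x\in H}\mu_l(x)\le1$ for every $l$. Since $a=\mu^{1-s\theta}\prod_l\mu_l^\theta$, H\"older's inequality gives
$$
\sum_{x\in H}a(x)\le\mu(H)^{1-s\theta}\le1,\qquad s\le d-1.\eqno(2.3)
$$
When $a(x)>0$, let $u(x)$ be the least integer $u\ge0$ such that every factor of $\mu(x)$ is at least $2^{-u}$. At most $2^{du}$ tuples have $u(x)=u$. If $u\ge1$, each of them satisfies $\mu(x)\le2^{1-u}\mu_l(x)$ for some $l$. So for thin $H$ and $s\le d-2$, when $1-s\theta\ge\theta$, (2.3) yields
$$
\sum_{x\in H,\ u(x)=u}a(x)\le C2^{-\theta u}.\eqno(2.4)
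$$

\step{2. The inductive statement.} Let $A_s(y)$ be the maximum of $\sum_{x\in H}a(x)$ over thin $H$ with $H\times\{y\}\subset D$. Put $\gamma=\theta/(\theta+d+1)$ and fix $q\ge2p_1$ with $\gamma q>d+2t$. We show for $s=0,\ldots,d-1$ that
$$
|Y_s(y)|\le CA_s(y)+W_s(y),\qquad W_s\ge0,\qquad\E\sum_yW_s(y)^q\le C.\eqno(2.5)
$$
By (2.3) and Lemma 2.1, the case $s=d-1$ proves the theorem. For $s=0$ take $W_0=0$.

Assume (2.5) for $s-1$ and write $v_j=v(j,s)$. Truncating $Y_{s-1}(j,y)$ at $\pm CA_{s-1}(j,y)$, we get
$$
Y_{s-1}(j,y)=\beta_{jy}\sum_{x\in H_{jy}}a(x)+R_{jy},\qquad|\beta_{jy}|\le C,\quad|R_{jy}|\le W_{s-1}(j,y).
$$
Here $H_{jy}$ is a maximizing thin set on which $a>0$, and $\beta_{jy}$, $H_{jy}$, $R_{jy}$ are $F(j-1)$-measurable. By Burkholder's inequality
$$
\E\sum_y\Big|\sum_jR_{jy}v_j\eps_j\Big|^q\le C\,\E\sum_y\max_j|R_{jy}|^q\le C.
$$
This part goes into $W_s$. With $J_{xy}=\{j:x\in H_{jy},\ v_j\ne0\}$, what remains of $Y_s(y)$ is
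$$
\sum_xa(x)\sum_{j\in J_{xy}}\beta_{jy}v_j\eps_j.\eqno(2.6)
$$

The {\it mass} of a set of times is the sum of $v_j^2$ over it. The {\it level} of the term $(x,j)$ in (2.6) is the least integer $w\ge0$ such that $J_{xy}\cap[1,j)$ contains $t$ disjoint subsets, each of mass at least $4^{-w}$. If there is none, $w=\infty$. The term is {\it heavy} if $|v_j|\ge2^{1-w}$, and {\it light} otherwise. This classification is $F(j-1)$-measurable.

\step{3. Heavy terms.} Fix $x$ and $y$. A heavy term with $2^{-l}\le|v_j|<2^{1-l}$ has level $w>l$. Hence fewer than $t$ earlier elements of $J_{xy}$ have $|v|\ge2^{-l}$. So for each $l$ there are at most $t$ such terms, and
$$
\sum_{j\ {\rm heavy}}|v_j|\le4t\,|v_{j(x)}|,
$$
where $j(x)$ maximizes $|v_j|$ on $J_{xy}$.

The set of tuples $(x,j(x))$ is thin: each $x$ occurs once, and those $x$ with the same $j(x)=j$ lie in $H_{jy}$. Therefore the heavy terms contribute at most $CA_s(y)$.

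\step{4. Light terms.} For fixed $x,y$, the light terms of level $w$ have total mass at most $12t\,4^{-w}$. This is clear for $w=0$. For $w\ge1$ each has mass below $4^{1-w}$. If the total were larger, those preceding the last one could be grouped greedily into $t$ sets of mass at least $4^{1-w}$, and the last one would have level below $w$.

Let $Z_{uw}(y)$ be the sum of the light terms of level $w$ with $u(x)=u$. It is a martingale sum in $j$; let $\sigma_{uw}(y)$ be its square function. We bound this in two ways, by (2.4) and by the triangle inequality over $x$:
$$
\sigma_{uw}(y)\le C\min(2^{-\theta u},2^{du-w})\le C2^{-\gamma(u+w)}.
$$

If $\sigma_{uw}(y)\ne0$, then for some $x$ with $u(x)=u$
$$
\sum v_{j_1}^2\cdots v_{j_t}^2\ge4^{-wt},
$$
the sum being over distinct $j_1,\ldots,j_t$ with all $(x,j_l,y)\in D$. For fixed $x$, these sums add up over $y$ to at most $2^t$, by (2.2). So at every point of $\Omega$ at most $2^{du+t+2tw}$ columns $y$ have $\sigma_{uw}(y)\ne0$. Burkholder's inequality, applied to each $y$, gives
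$$
\E\sum_y|Z_{uw}(y)|^q\le C\,\E\sum_y\sigma_{uw}(y)^q\le C\,2^{-(\gamma q-d-2t)(u+w)}.
$$
By Minkowski's inequality, $\sum_{u,w}|Z_{uw}|$ may also be put into $W_s$. This proves (2.5). \hfill$\Box$

\step{Remark 2.1; an example.} Let $P$ be a Sidon set of positive integers and $D=\{(i,j):j-i\in P\}$. Two rows have at most one common column. So (1.2) holds with square functions for all bounded predictable coefficients on $D$, with no decay at all.

\section{The case of a fixed array of zeros and ones.}

{\bf Theorem 3.1.} {\it Let $d\ge2$, $1<r\le2$, and let $b$ be a non-random array of zeros and ones. Then
$$
M_r(b)\ge\tfrac14L(b)^\theta.\eqno(3.1)
$$
If $r<r(d)$ and $L(b)<\infty$, then $M_r(b)$ is bounded by a constant depending only on $L(b)$, $d$ and the exponents.}

\step{Proof.}

\step{0. The lower estimate.} If $b\ne0$, a single monomial shows that $M_r(b)\ge1$. Now take an ordered tree of depth $L\ge2$ in a section of order $s$. Replace each lowest inner node by its right leaf. In the resulting tree of depth $L-1$, every leaf is an increasing tuple that begins after all times on its branch.

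Walk down from the root. At a node of time $i$ put $\xi(i,s)=\eps_i$ and turn right if $\eps_i=1$; at other times $\xi(i,s)=0$. Let the other sequences be single signs placed at the entries of the prefix and of the leaf reached. These positions are predictable. Then $|Q_n|$ is the number of right turns, so $M_r(b)\ge\frac12(L-1)^\theta$. This proves (3.1).

\medskip
The upper estimate for $d=2$ follows from Theorem 4.1 below, since $M_r\le M_2$. So let $d\ge3$ and $L=L(b)$, and work in a sign model. Constants may depend on $L$. We use Azuma's inequality: if $c_j$ are predictable and $\sum c_j^2\le\sigma^2$, then $\Pb(|\sum c_j\eps_j|>\sigma\sqrt{2\lambda})\le2e^{-\lambda}$.

\step{1. A short list of predictable sequences.} This step adapts \cite{Li,BPS}. Take a finite matrix of zeros and ones with timed rows and dimension at most $L$. For a set $V$ of columns let $\ell(V,j)$ be the dimension of the submatrix with columns $V$ and rows of time at least $j$; put $\ell(\emptyset,j)=-1$. If $V\ne\emptyset$ and $x$ is a row of time $j$, there is a value $e\in\{0,1\}$ with
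$$
\ell(\{y\in V:b(x,y)=e\},j)<\ell(V,j),\eqno(3.2)
$$
since otherwise $x$ would be the root of a deeper tree. Fix such an $e=e(V,x)$ and call it the {\it rare value}; put $e(\emptyset,x)=0$. To {\it update at $x$} means to replace $V$ by the set in (3.2).

Now let the matrix be a section, and let a predictable set of at most $N$ times be given. Number these times increasingly by their {\it ranks}. To each set $\Lambda$ of at most $L$ ranks attach a predictable sequence as follows. Start with $V$ equal to all columns. At a time with rank in $\Lambda$, output the rare value and update. At the other given times, output the opposite value.

There are at most $(N+1)^L$ such sequences. At each point of $\Omega$, {\it every column agrees with one of them at all the given times.} Indeed, put into $\Lambda$ successively the ranks at which the column takes the rare value. The column stays in $V$, so by (3.2) this happens at most $L$ times.

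\step{2. The estimate at one scale.} Suppose that $|v(i,m)|\le1$ and that $v(i,m)\ne0$ for at most $N_m$ times $i$, called {\it $m$-active}. Here $N_1,\ldots,N_{d-1}\ge2$ are powers of two, with maximum $N$. We claim that for $g<h\le d-1$ and $q<\infty$
$$
\big\|\max_k|Y_{d-1}(k)|\big\|_q\le C_q(\ln N)^{5/2}\,(N_gN_h)^{-1/2}\prod_{m<d}N_m.\eqno(3.3)
$$
Write an index as $(x',i,x'',j,y)$, with $i$ in position $g$ and $j$ in position $h$, and put
$$
B_j(y)=\sum_{i<j}b(x',i,x'',j,y)\,\xi(i,g).
$$
We sum absolute values over all other positions. It then suffices to show, for $\lambda\ge\ln(N+1)$, that outside an event of probability $N^Ce^{-\lambda}$
$$
\Big|\sum_jB_j(y)\,\xi(j,h)\Big|\le C\lambda^{5/2}\sqrt{N_gN_h}\eqno(3.4)
$$
for all $y$ and all $x',x''$ made of active times.

Specify $x'$ and $x''$ by the ranks of their entries among the corresponding active times. There are at most $N^d$ choices, and we fix one. The entries are now random, but they are predictable times, and a section vanishes until its prefix is over. So step 1 applies to sections with such prefixes: the listed sequences are set to zero until the prefix is over.

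\step{3. Sampling.} Let $N_g=2^U$. Let $\Sigma_0=\{1,\ldots,N_g\}$ and $\Sigma_U=\emptyset$. For $0<u<U$ let $\Sigma_u$ consist of $2^{U-u}$ independent uniform ranks, chosen independently of the model. These sets serve as nets in the sense of \cite{HW}.

For two columns $c,c'$ of the section with prefix $x'$, let $\Delta_j(c,c')$ be the set of ranks of the $g$-active times $i<j$ at which they differ. Outside an event of probability $N^Ce^{-\lambda}$, for all $j,c,c',u$,
$$
\Big|\sum_{i<j}\big(b(x',i,c)-b(x',i,c')\big)\xi(i,g)\Big|\le\sqrt{2\lambda\,|\Delta_j(c,c')|},\eqno(3.5)
$$
$$
\Delta_j(c,c')\cap\Sigma_u=\emptyset\ \Longrightarrow\ |\Delta_j(c,c')|\le\lambda2^u.\eqno(3.6)
$$
For (3.5), apply Azuma's inequality to each pair of listed sequences and each $l\le N$, summing over the first $l$ active times at which the two differ. For (3.6), note that there are at most $(N+1)^{2L+1}$ different sets $\Delta_j(c,c')$. For $0<u<U$, one with more than $\lambda2^u$ elements misses $\Sigma_u$ with probability at most $e^{-\lambda}$. The cases $u=0,U$ are trivial.

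\step{4. Proof of (3.4).} Each rank in $\Sigma_u$ names a $g$-active time $i$. It therefore names a section with prefix $(x',i,x'')$, which has its own list of sequences along the $h$-active times. A {\it plan of order $u$} chooses one sequence from each of these lists. There are at most $(N+1)^{L2^{U-u}}$ plans.

At an $h$-active time $j$, a plan proposes a value at each sampled time $i<j$. Let $c'$ be the first column of the section with prefix $x'$ that has these values, in a fixed ordering that begins with the zero column $(1,\ldots,1)$. Put
$$
z_j=\sum_{i<j}b(x',i,c')\,\xi(i,g),
$$
and $z_j=0$ if there is no such column. Given the samples, $z_j$ is predictable.

For each $y$ some plan of order $u$ proposes the true values $b(x',i,x'',j,y)$ at all $h$-active $j$. Denote its output by $z_j^u$. Then $z_j^0=B_j(y)$ and $z_j^U=0$. By (3.5) and (3.6) with $c=(x'',j,y)$,
$$
|z_j^u-B_j(y)|\le\sqrt2\,\lambda2^{u/2},\qquad\mbox{hence}\qquad|z_j^u-z_j^{u+1}|\le4\lambda2^{u/2}.
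$$

For every pair of plans of orders $u$ and $u+1$, truncate the difference of their outputs at $\pm4\lambda2^{u/2}$ and apply Azuma's inequality. The logarithm of the number of pairs is at most $C\lambda N_g2^{-u}$. So outside a further event of probability $2e^{-\lambda}$, for all $y$,
$$
\Big|\sum_j(z_j^u-z_j^{u+1})\,\xi(j,h)\Big|\le C\lambda2^{u/2}\sqrt{N_h\cdot\lambda N_g2^{-u}}=C\lambda^{3/2}\sqrt{N_gN_h}.
$$
Summing over the $U\le C\lambda$ values of $u$ gives (3.4). Integration in $\lambda$ gives (3.3).

\step{5. Summation of the scales.} In a normalized model, split each of the first $d-1$ sequences into the parts
$$
1/N_m<|v(i,m)|^r\le2/N_m,\qquad N_m=2,4,8,\ldots.
$$
Such a part has at most $N_m$ active times. Apply (3.3) with $g,h$ the positions of the two largest values $N\ge N'$. The corresponding part of $\max_k|Y_{d-1}(k)|$ has $L_q$ norm at most
$$
C(\ln N)^{5/2}N^{\theta-1/2}(N')^{(d-2)\theta-1/2}\le C(\ln N)^{5/2}N^{-\delta},
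$$
where $\delta=\min(\frac12-\theta,\,1-(d-1)\theta)$. Since $d\ge3$ and $r<r(d)$, we have $\delta>0$. These bounds are summable over $(N_1,\ldots,N_{d-1})$, and Lemma 2.1 finishes the proof. \hfill$\Box$

\section{Square function bounds in every degree.}

The {\it $s$-th flattening} of $b$ is the matrix $b(x,y)$ with rows $x=(i_1,\ldots,i_s)$ and columns $y=(i_{s+1},\ldots,i_d)$. Row $x$ has time $i_s$. Let $L_s(b)$ be the dimension of this matrix. For two columns, let $\Delta(y,y')$ be the set of rows at which they differ.

\step{Theorem 4.1.} {\it For every $d\ge2$ and every non-random array of zeros and ones,
$$
\tfrac14\sqrt{L(b)}\le M_2(b)\le C\prod_{s=1}^{d-1}\sqrt{L_s(b)},\eqno(4.1)
$$
where $C$ depends only on $d$ and $p_1,\ldots,p_d$. In particular $M_2(b)\asymp\sqrt{L(b)}$ when $d=2$.}

\medskip
We prove by induction on $s$ that $Y_s$ is H\"older continuous in the column. The next lemma is the induction step. Its randomized updates and chaining follow \cite{Al,BDR}.

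\step{Lemma 4.1.} {\it Let a finite matrix of zeros and ones with timed rows have dimension at most $L$, where $L\ge1$, and let $0<\alpha\le1/2$. In a sign model let the following be predictable: numbers $v_j$ with $\sum v_j^2\le1$, measures $\mu_j$ of total mass at most $1$ on the rows of time $j$, and functions $f_j$ on the columns with
$$
|f_j(y)-f_j(y')|\le\mu_j(\Delta(y,y'))^\alpha.
$$
Put $\mu=\sum_jv_j^2\mu_j$ and $Y(y)=\sum_jf_j(y)v_j\eps_j$. Then for $q<\infty$, with $0/0=0$,}
$$
\Big\|\max_{y,y'}\frac{|Y(y)-Y(y')|}{\mu(\Delta(y,y'))^{\alpha/2}}\Big\|_q\le C(\alpha,q)\sqrt L.
$$

\step{Proof. 1. Words.} Fix an integer $t\ge0$. Divide time $j$ into $\lceil2^tLv_j^2\rceil$ substeps of equal weight $w$, with total weight $v_j^2$. Thus $2^tLw\le1$. A {\it word} assigns to each substep either a blank or a row of time $j$.

A word drives the following procedure, which starts with $V$ equal to all columns. At a substep of time $j$ let $T_y$ be the set of rows of time $j$ at which the column $y$ takes the rare value $e(V,x)$. Choose $y^*$ minimizing $\mu_j(T_y)$ and record $f_j(y^*)$. Then, if the letter is a row $x$, update at $x$.

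Let $z_j$ be the average of the numbers recorded at time $j$. At a row of time $j$ where $y$ and $y^*$ differ, one of them takes the rare value. Hence
$$
|f_j(y^*)-f_j(y)|\le(2\mu_j(T_y))^\alpha.\eqno(4.2)
$$

\step{2. Two laws on words.} Fix a point of $\Omega$. Under $\pi$ the letters are independent: a row $x$ has probability $Lw\mu_j(x)/(1+Lw)$, and the blank takes the rest. Under $\nu_y$ the letters are drawn successively: a row $x\in T_y$ has probability $2^tLw\mu_j(x)$, and the blank takes the rest.

Under $\nu_y$ the column $y$ stays in $V$. By (3.2) at most $L$ letters are not blank. Consequently
$$
\nu_y\le2^{tL}e^L\,\pi,\qquad\int\sum_{\rm substeps}w\,\mu_j(T_y)\,d\nu_y\le2^{-t}.\eqno(4.3)
$$
By (4.2) and Jensen's inequality,
$$
\int\sum_jv_j^2(z_j-f_j(y))^2\,d\nu_y\le2\cdot2^{-2\alpha t}.\eqno(4.4)
$$
Put $Y^t(y)=\int\sum_jz_jv_j\eps_j\,d\nu_y$. By (4.4), $Y^t(y)\to Y(y)$ as $t\to\infty$.

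\step{3. Chaining.} For $t\ge1$ let
$$
G_t=\max\{|Y^t(y)-Y^{t-1}(y')|:\ \mu(\Delta(y,y'))\le2^{1-t}\}.
$$
For a pair of words with parameters $t$ and $t-1$, let $c_j$ be the difference of their outputs. A prime marks the laws with parameter $t-1$. For $\lambda>0$ define
$$
Z^\pm=\int\exp\Big(\pm\lambda\sum_jc_jv_j\eps_j-\frac{\lambda^2}2\sum_jc_j^2v_j^2\Big)\,d(\pi\otimes\pi').
$$
The letters of time $j$ can be drawn before $\eps_j$, so $\E Z^\pm\le1$.

By concavity, $\sum_jv_j^2(f_j(y)-f_j(y'))^2\le\mu(\Delta(y,y'))^{2\alpha}$. With (4.4), this shows that for the pairs in $G_t$ the mean of $\sum c_j^2v_j^2$ under $\nu_y\otimes\nu'_{y'}$ is at most $C2^{-2\alpha t}$. Bound $\pi\otimes\pi'$ from below by (4.3) and apply Jensen's inequality. We get
$$
\lambda G_t\le\ln(Z^++Z^-)+2L(1+t)+C\lambda^22^{-2\alpha t}.
$$
The logarithm exceeds $u$ with probability at most $2e^{-u}$. The choice $\lambda=2^{\alpha t}\sqrt{Lt}$ gives $\|G_t\|_q\le C2^{-\alpha t}\sqrt{Lt}$.

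If $2^{-t}<\mu(\Delta(y,y'))\le2^{1-t}$, telescoping gives $|Y(y)-Y(y')|\le2\sum_{u\ge t}G_u$. If $\mu(\Delta(y,y'))=0$, then $Y(y)=Y(y')$. So the maximum in the lemma is at most $2\sum_{u\ge1}2^{\alpha u/2}G_u$, whose norm is at most $C\sqrt L$. \hfill$\Box$

\step{Proof of Theorem 4.1.} The lower estimate is (3.1). We may assume $b\ne0$, so that every $L_s\ge1$. In a normalized sign model with $r=2$, let $\mu(x)=a(x)^2$ on $I(s,n)$, as in Section 2. Put
$$
\alpha_s=2^{-s-1},\qquad R_s=\max_{y,y'}\frac{|Y_s(y)-Y_s(y')|}{\mu(\Delta(y,y'))^{\alpha_s}},\qquad R_0=1.
$$
For the $s$-th flattening take $v_j=v(j,s)$, $f_j(y)=Y_{s-1}(j,y)$, and $\mu_j(x,j)=a(x)^2$ for $x\in I(s-1,j-1)$. Then $\sum_jv_j^2\mu_j=\mu$ and
$$
|f_j(y)-f_j(y')|\le R_{s-1}\,\mu_j(\Delta(y,y'))^{\alpha_{s-1}}.
$$
For a given $j$ the best constant in this inequality is predictable. Replace $f_j$ by zero whenever that constant exceeds a number $\kappa$. Lemma 4.1 then gives
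$$
\|R_s1_{\{R_{s-1}\le\kappa\}}\|_{2q}\le C\kappa\sqrt{L_s}.
$$
Use this with $\kappa=2^u\|R_{s-1}\|_{4q}$, $u\ge0$. By the Cauchy--Schwarz and Markov inequalities,
$$
\|R_s\|_q\le C\sqrt{L_s}\,\|R_{s-1}\|_{4q}\sum_{u\ge0}2^u\,4^{1-u}.
$$
Hence $\|R_{d-1}\|_q\le C_q\prod_s\sqrt{L_s}$ for all $q$. Since $Y_{d-1}(1)=0$, we have $\max_k|Y_{d-1}(k)|\le R_{d-1}$, and Lemma 2.1 applies. \hfill$\Box$

\step{Remark 4.1; an example.} No factor in the product (4.1) can be lowered in general. Take consecutive blocks of times of sizes $l_1\le\ldots\le l_{d-1}$. Let a last block enumerate all tuples $k=(B_1,\ldots,B_{d-1})$ of subsets of these blocks, and put $b=\prod_m1\{i_m\in B_m\}$. Counting distinct columns gives $L_s\le sl_s$.

Place independent signs on the first $d-1$ blocks. Place one last sign at the $k$ formed by the sets of plus signs. Then $\E|Q_n|=\prod(l_m/2)$, so $M_2(b)\ge2^{1-d}\prod\sqrt{l_m}$.

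\section{Concluding remarks.}

{\bf A. Lower examples: the two ranges are exact.}

\step{Theorem 5.1.} {\it Let $d\ge3$ and $1<r\le2$.

(a) If $r>r(d)$, there is a set $D$ with $K(D)\le1$ and $M_r[D]=\infty$.

(b) If $r\ge r(d)$, there is an array of zeros and ones with $L(b)\le2$ and $M_r(b)=\infty$.}

\step{Proof.} We build finite examples with arbitrarily large constants. Placing them on disjoint intervals of time preserves the stated bounds on $K$ and $L$. Each example uses $d$ consecutive blocks. For $m<d$, the sequence $\xi(\cdot,m)$ consists of independent signs on the $m$-th block. The last sequence is a single sign at an index $k$ of the last block, chosen after the earlier signs are seen.

\step{1. Part (a).} Identify each of the first $d-1$ blocks with $\mathbb Z/N$. Let the last block enumerate all assignments $k$ of signs to these blocks. Put
$$
D=\{(x_1,\ldots,x_{d-1},k):\ x_1+\ldots+x_{d-1}=0\},\qquad b=\prod_{m<d}k(x_m)\ \mbox{ on }D.
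$$
A column of a section of $1_D$ contains at most one $1$, so $K(D)\le1$. Choosing $k$ equal to the observed signs gives $|Q_n|=N^{d-2}$, while $\prod S_m=N^{(d-1)/r}$. The ratio is unbounded when $r>r(d)$.

\step{2. Disjoint lines in a random set.} Fix $h\ge2$ and put independent signs on the grid $\{1,\ldots,h\}^\nu$. Start from the set of plus points. For $l=1,\ldots,\nu$ in turn, remove all lines in the $l$-th coordinate direction that lie entirely in the remaining set.

Let $\pi_l$ be the probability that a given point remains after stage $l$. Before that stage, the states of the $h$ points of a line in direction $l$ depend on disjoint sets of signs. Hence
$$
\pi_0=\tfrac12,\qquad\pi_l=\pi_{l-1}-\pi_{l-1}^h,\qquad\pi_l\to0.
$$
Choose $\nu$ with $\pi_\nu\le1/4$ and put $N=h^{\nu-1}$. We obtain at most $N$ disjoint lines of plus points, covering on average at least $Nh/4$ points. A related effect for unions of sets appears in \cite{EA}.

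\step{3. Part (b).} Identify each of the first $d-2$ blocks with $\mathbb Z/N$, and the next one with the grid. Let $k$ enumerate all choices of subsets $B_1,\ldots,B_{d-2}$ of the first blocks, together with pairwise disjoint sets $T_z$, $z\in\mathbb Z/N$, each a coordinate line or empty. Put
$$
b(x_1,\ldots,x_{d-2},y,k)=1\iff x_m\in B_m\mbox{ for all }m\mbox{ and }y\in T_{x_1+\ldots+x_{d-2}}.
$$
In a section of order $s\le d-2$ each column contains at most one $1$, so the dimension is at most $1$. In a section of order $d-1$ each column is a line or is zero. Two different lines share at most one point, so the dimension is at most $2$.

Choose $B_m$ to be the sets of plus signs and $T_z$ the lines of step 2. By independence of the blocks,
$$
\E|Q_n|\ge2^{-d}N^{d-2}h,\qquad\prod_mS_m=N^{(d-1)/r}h^{1/r}.
$$
For $r\ge r(d)$ the ratio is at least $2^{-d}h^\theta$, and $h$ is arbitrary. \hfill$\Box$

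\bigskip
\noindent{\bf B. Coefficients given by a kernel or a matrix.}

\medskip
Let $\Phi:X^d\to\{0,1\}$. Denote by $M(\Phi)$ the supremum of $M_2(b)$ over the arrays $b=\Phi(x_{i_1},\ldots,x_{i_d})$ on $I(d)$, for all sequences $x_i\in X$. Let $\Lambda_s$ be the ordinary Littlestone dimension of the $s$-th flattening of $\Phi$.

\step{Corollary 5.1.} {\it We have $M(\Phi)\le C\prod_{s<d}\sqrt{1+\Lambda_s}$. If $d=2$, or if $d=3$ and $\Phi$ is symmetric, then $M(\Phi)<\infty$ if and only if $\Lambda_1<\infty$.}

\step{Proof.} Replace each lowest inner node of an ordered tree for $b$ by its right leaf. Along the branches of the new tree $b$ coincides with $\Phi$. So $L_s(b)\le\Lambda_s+1$, and Theorem 4.1 applies.

Conversely, take a tree for the first flattening of $\Phi$. List its inner nodes level by level and then the entries of its leaves. This gives a sequence $x_i$ for which $L(b)$ is at least the depth of the tree.

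For symmetric $\Phi$ and $d=3$, the second flattening is the transpose of the first. Finiteness of the Littlestone dimension is preserved by transposition \cite{Bh}. \hfill$\Box$

\medskip
For example, let $\Phi$ be the indicator of the zero set of a polynomial with $N$ monomials over any field. Then $\Phi(x,y)=1$ means $\langle u(x),w(y)\rangle=0$ in dimension $N$. Each right turn in a tree lowers the dimension of the span of the vectors $w(y)$ at the remaining leaves. Hence $\Lambda_s\le N$ and $M(\Phi)\le CN^{(d-1)/2}$. The order kernel $1\{x<y\}$ on the real line has $M(\Phi)=\infty$, by bisection.

Grafakos and Kalton \cite{GK} define $h(A)$ as the $L_2$ norm of the operator $f\mapsto\max_j|\sum_{k\le N}a_{jk}\Delta_kf|$ on dyadic martingales. For a matrix of zeros and ones put $b(k,N+j)=a_{jk}$. Then $h(A)\asymp\sqrt{L(b)}$. The lower estimate comes from the walk in the proof of (3.1). For the upper one, apply Theorem 4.1 with $\xi(\cdot,2)$ a single sign at the maximizing $j$. This bounds the norm from $L_{p_1}$ to $L_p$, which is equivalent to $h(A)$ by \cite[Theorem 2.2]{GK}.

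\bigskip
\noindent{\bf C. Open questions.}

\medskip
We have no criterion outside the ranges (1.3a) and (1.3b). Theorem 5.1 shows that a criterion there must involve more than $K(D)$ or $L(b)$. The condition of Theorem 4.1 is not necessary for $d\ge3$: by the Cauchy--Schwarz inequality, every bounded array supported on $\{(i,i+1,k)\}$ has $M_2(b)<\infty$, while $L_2(b)$ may be infinite. We have not treated individual real arrays, or the growth of the constants in $p$.

\begin{thebibliography}{99}

\bibitem{Al} {\sc Alon N., Ben-Eliezer O., Dagan Y., Moran S., Naor M., Yogev E.} {\it Adversarial laws of large numbers and optimal regret in online classification.} STOC 2021; arXiv:2101.09054.

\bibitem{BB} {\sc Ba\~nuelos R., Bennett A.G.} {\it Paraproducts and commutators of martingale transforms.} Proc. Amer. Math. Soc., {\bf 103} (1988), 1226--1234.

\bibitem{BPS} {\sc Ben-David S., P\'al D., Shalev-Shwartz S.} {\it Agnostic online learning.} COLT 2009.

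\bibitem{Bh} {\sc Bhaskar S.} {\it Thicket density.} J. Symbolic Logic, {\bf 86} (2021), 110--127.

\bibitem{BDR} {\sc Block A., Dagan Y., Rakhlin A.} {\it Majorizing measures, sequential complexities, and online learning.} COLT 2021; arXiv:2102.01729.

\bibitem{Bu} {\sc Burkholder D.L.} {\it Martingale transforms.} Ann. Math. Statist., {\bf 37} (1966), 1494--1504.

\bibitem{PG} {\sc de la Pe\~na V.H., Gin\'e E.} {\it Decoupling: From Dependence to Independence.} Springer, 1999.

\bibitem{EA} {\sc Eisenstat D., Angluin D.} {\it The VC dimension of $k$-fold union.} Inform. Process. Lett., {\bf 101} (2007), 181--184.

\bibitem{GK} {\sc Grafakos L., Kalton N.J.} {\it The Marcinkiewicz multiplier condition for bilinear operators.} Studia Math., {\bf 146} (2001), 115--156; arXiv:math/0010076.

\bibitem{HW} {\sc Haussler D., Welzl E.} {\it $\varepsilon$-nets and simplex range queries.} Discrete Comput. Geom., {\bf 2} (1987), 127--151.

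\bibitem{Hi} {\sc Hitczenko P.} {\it Comparison of moments for tangent sequences of random variables.} Probab. Theory Related Fields, {\bf 78} (1988), 223--230.

\bibitem{KKN} {\sc Karagulyan G.A., Khachatryan L.A., Navoyan K.V.} {\it An equivalence principle for martingales.} arXiv:2611.06426.

\bibitem{KZ} {\sc Kova\v{c} V., Zorin-Kranich P.} {\it Variational estimates for martingale paraproducts.} Electron. Commun. Probab., {\bf 24} (2019).

\bibitem{Li} {\sc Littlestone N.} {\it Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm.} Machine Learning, {\bf 2} (1988), 285--318.

\bibitem{OS} {\sc Ostrovsky E., Sirota L.} {\it Sharp moment estimates for polynomial martingales.} arXiv preprint, October 2014.

\bibitem{Pe} {\sc Perkins E.} {\it Multiple stochastic integrals: a counter example.} S\'eminaire de Probabilit\'es XIX, Lecture Notes in Math., 1123, Springer, 1985, 258--262.

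\bibitem{Pi} {\sc Pisier G.} {\it Remarques sur les classes de Vapnik--\v{C}ervonenkis.} Ann. Inst. H. Poincar\'e Probab. Statist., {\bf 20} (1984), 287--298.

\bibitem{RST} {\sc Rakhlin A., Sridharan K., Tewari A.} {\it Sequential complexities and uniform martingale laws of large numbers.} Probab. Theory Related Fields, {\bf 161} (2015), 111--153.

\end{thebibliography}
\end{document}
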